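\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{theoremi}{Theorem (informal)}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\es}{\epsilon_{\mathrm{stat}}}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{A Short Analysis of Conservative Offline RL with\\ Augmented Lagrangian via One Test Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

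\begin{document}
\maketitle

\begin{abstract}
Offline reinforcement learning (RL) seeks a good policy from a fixed dataset that may cover only part of the environment. Rashidinejad, Zhu, Yang, Russell, and Jiao proved that their augmented Lagrangian algorithm, CORAL, attains the rate $1/\sqrt N$ under general function approximation and single-policy concentrability. Their proof shows that the learned occupancy is nearly valid on most states and treats the remaining states separately. We give a short, self-contained proof that needs no statement about occupancy validity. Evaluating the variational form of the penalty at a single test function, a multiple of the optimal advantage, bounds the suboptimality directly. The same calculation covers the model-based and model-free algorithms. It also improves the horizon factor from $(1-\gamma)^{-3}$ to $(1-\gamma)^{-2}$ and reduces a completeness assumption of the model-free algorithm to realizability of the constant $-1$.
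\end{abstract}

\tableofcontents

\section{Introduction}

An offline RL agent must choose a policy from logged interactions alone. Such logs rarely cover every policy, so one asks for guarantees that require only an optimal policy to be covered. Marginalized importance sampling (MIS) suits this requirement. It learns weights $w$ that turn the data distribution into a candidate occupancy $d_w$, and normalizes $d_w$ to obtain a policy $\pi_w$ \citep{lee,zhan}. The difficulty is that $d_w$ can be far from the occupancy $d^{\pi_w}$ that this policy actually has.

\citet{coral} penalize the $\chi^2$-divergence between $d_w$ and $d^{\pi_w}$. Their main result, Theorem~4, states that the resulting algorithm, conservative offline RL with augmented Lagrangian (CORAL), has suboptimality $O(1/\sqrt N)$ given $N$ samples. The same rate is known for other algorithms under other assumptions, in some cases with simple proofs \citep{ozdaglar,zhu,ko}. Those results do not imply the guarantee for CORAL, of which we know no proof besides the original. Appendix~\ref{app:related} discusses them.

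\subsection{Contributions and results}

We reprove the guarantee for the unchanged algorithms and with no added assumption. The formal statement is Theorem~\ref{thm:main}.

\begin{theoremi}
Both bounds in Theorem~4 of \citet{coral} hold with $(1-\gamma)^{-2}$ in place of $(1-\gamma)^{-3}$.
\end{theoremi}

\paragraph{One test function replaces occupancy validity.} The original proof computes the clipped minimizer of the variational form of the penalty and examines three ranges of the ratio $d_w/d^{\pi_w}$. It then bounds the mass of the states where this ratio is at most $1/2$, and changes measure on the other states. We use only that the clipped minimizer does at least as well as every other function in the clipping range. We compare it with a multiple of the optimal advantage $A^\star$. This produces the term $\E_{d^{\pi_w}}[A^\star]$, which is minus the suboptimality. The test function need not belong to any function class.

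\paragraph{One tangent line replaces the saddle-point analysis.} The original proof identifies optimal dual variables and decomposes the objective gap into five terms for one algorithm and seven for the other. We note instead that at the optimal weights, the choice $\zeta=-1$ for the innermost dual variable makes the objective telescope to the optimal value, whatever the other dual variables are. One chain of inequalities then handles both algorithms.

\medskip
The concentration step follows the original in substance. We prove it in full, including the maximum likelihood bound, from the inequalities of Hoeffding and Markov.

\section{Background}

\paragraph{Markov decision process.} Consider an MDP with finite state and action spaces $\cS$ and $\cA$, transition kernel $P$, random rewards in $[0,1]$ with mean $r$, initial distribution $\rho$, and discount $\gamma\in[0,1)$. A policy $\pi$ has occupancy $d^\pi(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr^\pi(s_t=s,a_t=a)$ and value $J(\pi)=\E_{d^\pi}[r]$. Let $\pi^\star$ maximize $J$ and let $V^\star$ be the optimal value function, so that $J(\pi^\star)=(1-\gamma)\E_\rho[V^\star]$.

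\paragraph{Notation.} We write $\ip{d}{u}=\sum_{s,a}d(s,a)u(s,a)$ and $u(s,\pi)=\sum_a\pi(a|s)u(s,a)$, and set
\[
(\mathbb P^\pi u)(s,a)=\sum_{s'}P(s'|s,a)u(s',\pi),\qquad
e_v(s,a)=r(s,a)+\gamma\sum_{s'}P(s'|s,a)v(s')-v(s).
\]
The optimal advantage is $A^\star=e_{V^\star}$. The Bellman optimality equation gives $-(1-\gamma)^{-1}\le A^\star\le0$. For every $\pi$ and $u$, the series defining $d^\pi$ telescopes to
\begin{equation}\label{eq:tel}
\ip{d^\pi}{u-\gamma\mathbb P^\pi u}=(1-\gamma)\E_\rho[u(s,\pi)].
\end{equation}
Taking $u(s,a)=v(s)$, and then $v=V^\star$, gives
\begin{equation}\label{eq:pd}
J(\pi)=(1-\gamma)\E_\rho[v]+\ip{d^\pi}{e_v},\qquad J(\pi)-J(\pi^\star)=\ip{d^\pi}{A^\star}.
\end{equation}
The last identity is the performance difference lemma \citep{kakade}.

\paragraph{Offline reinforcement learning.} The dataset $\cD$ consists of $N$ i.i.d.\ transitions $(s_i,a_i,r_i,s_i')$ with $(s_i,a_i)\sim\mu$, where $\mu(a|s)$ is known. The dataset $\cD_0$ consists of $N$ i.i.d.\ states from $\rho$. The model-based algorithm also receives $\cD_m$, an independent copy of $\cD$ whose rewards are not used.

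\paragraph{Marginalized importance sampling.} For weights $w\ge0$, let $d_w(s,a)=w(s,a)\mu(s,a)$. The policy $\pi_w(\cdot|s)$ is proportional to $d_w(s,\cdot)$, and is uniform if that vector vanishes. Single-policy concentrability provides bounded weights $w^\star$ with $d_{w^\star}=d^{\pi^\star}$. As in \citet{coral}, we take $\pi^\star=\pi_{w^\star}$.

\section{Contextual bandits}

The idea is easiest to see when $\gamma=0$ and $\mu(s)=\rho(s)$. Nothing in this section is needed later. With $t(s)=\sum_a w(s,a)\mu(a|s)$, the bandit objective of \citet{coral} is
\[
L^{\mathrm{CB}}(w,v)=\E_\rho[v]+\ip{d_w}{r-v}-\E_\rho[(t-1)^2].
\]
Let $\Delta(s)=V^\star(s)-r(s,\pi_w)\in[0,1]$ be the loss of $\pi_w$ at $s$. Completing a square gives
\begin{align*}
J(\pi^\star)-L^{\mathrm{CB}}(w,V^\star)
&=\E_\rho\big[t\Delta+(t-1)^2\big]\\
&=\E_\rho\big[\Delta-\Delta^2/4+(t-1+\Delta/2)^2\big]
\ \ge\ \tfrac34\big(J(\pi^\star)-J(\pi_w)\big).
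\end{align*}
Thus the objective pays for the loss at every state, whatever the value of $t(s)$. Discarding the square amounts to using $(t-1)^2\ge tx-x-x^2/4$ at the test function $x=-\Delta$. In that form the argument extends to MDPs.

\section{Markov decision processes}

\subsection{The CORAL algorithm}

Define
\[
f_*(x)=x+\frac{x^2}4,\qquad g(y)=2-2\sqrt{1+y},\qquad \ell(y,z)=zy+z+2+\frac1z .
\]
In the notation of \citet{coral}, $g=-f_*^{-1}$ and $\ell(y,z)=zy+g_*(z)$. Algorithm~\ref{alg} restates their Algorithms~4 and~5.

\begin{algorithm}[h]
\caption{Model-based and model-free CORAL \citep{coral}}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Inputs:} $\cD,\cD_0$ and classes $\cW,\cV,\cU$; also $\cD_m,\cP$ (model-based) or $\cZ$ (model-free).
\State \textbf{Model-based:} let $\hat P\in\cP$ maximize the likelihood of $\cD_m$, and set
\[
\hat G(w,u)=\frac1N\sum_{i=1}^N w(s_i,a_i)\,g\big((u-\gamma\hat{\mathbb P}^{\pi_w}u)(s_i,a_i)\big).
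\]
\State \textbf{Model-free:} set
\[
\hat G(w,u)=\max_{\zeta\in\cZ}\frac1N\sum_{i=1}^N w(s_i,a_i)\,\ell\big(u(s_i,a_i)-\gamma u(s_i',\pi_w),\,\zeta(s_i,a_i)\big).
\]
\State \textbf{Return} $\hat\pi=\pi_{\hat w}$, where $\hat w\in\argmax_{w\in\cW}\min_{v\in\cV,u\in\cU}\hat L(w,v,u)$ and
\[
\hat L(w,v,u)=\frac{1-\gamma}N\sum_{s\in\cD_0}\big[v(s)+u(s,\pi_w)\big]
+\frac1N\sum_{i=1}^N w(s_i,a_i)\big[r_i+\gamma v(s_i')-v(s_i)\big]+\hat G(w,u).
\]
\end{algorithmic}
\end{algorithm}

The assumption on $\cU$ refers to the variational form of the penalty,
\[
\Phi_w(x)=\ip{d^{\pi_w}}{f_*(x)}-\ip{d_w}{x},\qquad x:\cS\times\cA\to\mathbb R .
\]
Let $x_w^\star$ be its coordinatewise minimizer, which is $+\infty$ where $d^{\pi_w}=0<d_w$ and arbitrary where both vanish. Let $\tilde x_w$ be $x_w^\star$ clipped to $[-B_x,B_x]$, where $B_x=(1-\gamma)/4$. Define $u_w^\star$ as the solution of
\begin{equation}\label{eq:u}
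u_w^\star-\gamma\mathbb P^{\pi_w}u_w^\star=f_*(\tilde x_w).
\end{equation}

\subsection{CORAL performance upper bound}

The following theorem is proved in Appendix~\ref{app:proofs}. We state it for finite classes and treat covering numbers in Appendix~\ref{app:cover}.

\begin{theorem}[CORAL suboptimality]\label{thm:main}
Let $0\le w\le B_w$, $|v|\le B_v$, and $|u|\le B_u$ on $\cW$, $\cV$, and $\cU$. Suppose that $w^\star\in\cW$, $V^\star\in\cV$, and $u_w^\star\in\cU$ for every $w\in\cW$. Consider either of the following settings.
\begin{enumerate}[label=(\Roman*)]
\item \emph{Model-based.} Suppose $P\in\cP$ and $B_u\le1/2$. Set
\[
K=B_v+B_u+(1+B_v)B_w,\qquad M=|\cP||\cU||\cW||\cV|.
\]
\item \emph{Model-free.} Suppose $-B_\zeta\le\zeta\le-1/B_\zeta<0$ on $\cZ$, and some $\zeta\in\cZ$ equals $-1$ on the support of $d^{\pi^\star}$. Set
\[
K=B_v+B_u+\big(1+B_v+B_\zeta(B_u+1)\big)B_w,\qquad M=|\cU||\cW||\cV||\cZ|.
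\]
\end{enumerate}
Then for every $\delta\in(0,1)$, with probability at least $1-\delta$, the output of Algorithm~\ref{alg} satisfies
\[
J(\pi^\star)-J(\hat\pi)\le\frac{90K}{(1-\gamma)^2}\sqrt{\frac{\log(5M/\delta)}N}.
\]
\end{theorem}

\paragraph{Recovering the original statement.} Theorem~4 of \citet{coral} gives the bound $O\big(K(1-\gamma)^{-3}\sqrt{\log(M/\delta)/N}\big)$, with an extra factor $\sqrt{B_u}$ in case (I). It follows from Theorem~\ref{thm:main} by three observations.
\begin{itemize}
\item The original takes $(1-\gamma)^{-1}(B_x^2/4+B_x)\le B_u\le1/2$. Since $B_u$ is only an upper bound on $\cU$, we read this as the range in which it is chosen. The left endpoint equals $\frac14+\frac{1-\gamma}{64}$ and bounds $|u_w^\star|$ by \eqref{eq:u}, so the range is nonempty and compatible with $u_w^\star\in\cU$. In this range $\sqrt{B_u}\ge1/2$.
\item In case (II), the original assumes that for every $u\in\cU$, the class $\cZ$ contains a maximizer of $\ip{d^{\pi^\star}}{\ell(u-\gamma\mathbb P^{\pi^\star}u,\zeta)}$ over all $\zeta<0$. Take $u=u^\star_{w^\star}$. Since $\Phi_{w^\star}(x)=\frac14\ip{d^{\pi^\star}}{x^2}$, both $\tilde x_{w^\star}$ and $u-\gamma\mathbb P^{\pi^\star}u$ vanish on the support of $d^{\pi^\star}$. The only maximizer of $\ell(0,z)$ over $z<0$ is $-1$, so our assumption holds.
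\item If $|\cW|=1$, then $\hat\pi=\pi^\star$. Otherwise $M\ge2$ and $\log(5M/\delta)\le4\log(M/\delta)$.
\end{itemize}

\subsection{Example: The horizon factor}

The proof shows that the population objective at $(w,V^\star,u_w^\star)$ lies below $J(\pi^\star)$ by at least $(1-\gamma)^2/5$ times the suboptimality of $\pi_w$ (Lemma~\ref{lem:pop}). This coefficient has the right order as $\gamma\to1$.

Let the agent start in a state $s_0$ whose two actions lead to absorbing states $s_1$ and $s_2$. The reward is $1$ in $s_1$ and $0$ elsewhere, and $\mu$ is uniform. Let $\pi$ be the uniform policy, and set $w=0$ at $s_0$ and $w=d^\pi/\mu$ elsewhere. Then $\pi_w=\pi$ has suboptimality $\gamma/2$. However, $\ip{d_w}{A^\star}=0$, and $\tilde x_w$ equals $-B_x$ at $s_0$ and $0$ elsewhere. The model-based objective \eqref{eq:L} therefore lies below $J(\pi^\star)$ by only $-(1-\gamma)f_*(-B_x)\le(1-\gamma)^2/4$. This example concerns Lemma~\ref{lem:pop} and is not a statistical lower bound.

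\section{Discussion}

The Lagrangian and the penalty in CORAL are easier to bound together than apart. Their sum controls the suboptimality of every candidate policy, whether or not its weights are close to valid. The proof also shows that the innermost maximization of the model-free algorithm can be dropped, since $\cZ=\{-1\}$ satisfies Theorem~\ref{thm:main}. We do not address whether the remaining completeness assumption, $u_w^\star\in\cU$ for all $w\in\cW$, can be weakened.

\appendix

\section{Related work}\label{app:related}

\subsection{Conservative offline RL}

The algorithms, the functions $u_w^\star$, and the plan of evaluating the objective at $(\hat w,V^\star,u^\star_{\hat w})$ are due to \citet{coral}. So is the control of the model error by Hellinger distance: our \eqref{eq:hel} is a form of their Lemma~12. Their model-free objective uses the dual embedding of \citet{nachum}.

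The closest simple analysis is that of \citet{ozdaglar}, who bound suboptimality through the $\ell_1$ violation of the Bellman flow equations and also improve the horizon dependence. Their algorithm constrains this violation explicitly, and their dual class must contain its sign pattern for every $w$. \citet{zhu} and \citet{ko} analyze other algorithms, assuming that the $Q$-function of every candidate policy is realizable. The hypotheses of CORAL include neither condition.

\subsection{From duality gaps to policies}

\citet{wang} converts the gap $-\ip{d}{A^\star}$ into policy suboptimality using lower bounds on the state marginals of $d$. \citet{cheng} instead evaluate the Lagrangian at the value function of the learned policy; see also \citet{neu}. Our proof shares their idea of choosing a good comparator. We make the choice inside the variational form of the penalty \citep{nguyen}, where it requires no realizability. Substituting a scaled loss into a variational formula is itself a standard change-of-measure device, familiar from PAC-Bayes bounds. The likelihood argument \eqref{eq:mle} is also classical; see \citet{geer}.

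\section{Proofs for MDPs}\label{app:proofs}

Given $w$ and $u$, write $y=u-\gamma\mathbb P^{\pi_w}u$. By \eqref{eq:tel}, the population counterpart of $\hat L$ is
\begin{equation}\label{eq:L}
L(w,v,u)=(1-\gamma)\E_\rho[v]+\ip{d_w}{e_v}+\ip{d^{\pi_w}}{y}+G(w,u),
\end{equation}
where $G(w,u)=\ip{d_w}{g(y)}$ in the model-based case and $G(w,u)=\max_{\zeta\in\cZ}\ip{d_w}{\ell(y,\zeta)}$ in the model-free case.

\subsection{Proof of Theorem~\ref{thm:main}}

We use two lemmas, each valid in both settings of the theorem.

\begin{lemma}[The objective controls suboptimality]\label{lem:pop}
For all $w\in\cW$, $v\in\cV$, and $u\in\cU$:
\begin{enumerate}[label=(\Roman*)]
\item $L(w^\star,v,u)\ge J(\pi^\star)$;
\item $L(w,V^\star,u_w^\star)\le J(\pi^\star)-\frac15(1-\gamma)^2\big(J(\pi^\star)-J(\pi_w)\big)$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Uniform concentration]\label{lem:stat}
With probability at least $1-\delta$, on all of $\cW\times\cV\times\cU$,
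\[
|\hat L-L|\le\es\coloneqq9K\sqrt{\log(5M/\delta)/N}.
\]
\end{lemma}

On the event of Lemma~\ref{lem:stat}, Lemma~\ref{lem:pop} and the definition of $\hat w$ give
\[
J(\pi^\star)-\es\le\min_{v,u}\hat L(w^\star,v,u)\le\hat L(\hat w,V^\star,u^\star_{\hat w})
\le J(\pi^\star)-\tfrac15(1-\gamma)^2\big(J(\pi^\star)-J(\hat\pi)\big)+\es .
\]
Rearranging proves the theorem.\qed

\subsection{Proof of Lemma~\ref{lem:pop}}

We have $\ell(y,-1)=-y$. For $y\ge-1$ and $z<0$, the AM--GM inequality gives $\ell(y,z)\le g(y)$.

\paragraph{Part (I).} These two facts give $G(w^\star,u)\ge-\ip{d^{\pi^\star}}{y}$ in both settings. So at $w^\star$ the last two terms of \eqref{eq:L} have a nonnegative sum. The first two sum to $J(\pi^\star)$ by \eqref{eq:pd}.

\paragraph{Part (II).} At $u=u_w^\star$ we have $y=f_*(\tilde x_w)=(1+\tilde x_w/2)^2-1$, so $g(y)=-\tilde x_w$. Hence $G(w,u_w^\star)\le-\ip{d_w}{\tilde x_w}$ in both settings.

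Since $\Phi_w$ is a sum of convex functions of single coordinates, its clipped minimizer $\tilde x_w$ minimizes it over the box $\|x\|_\infty\le B_x$. With $\kappa=(1-\gamma)^2/4$, the test function $\kappa A^\star$ lies in this box. Therefore
\begin{align*}
L(w,V^\star,u_w^\star)-J(\pi^\star)
&\le\ip{d_w}{A^\star}+\Phi_w(\tilde x_w)\\
&\le\ip{d_w}{A^\star}+\Phi_w(\kappa A^\star)\\
&=(1-\kappa)\ip{d_w}{A^\star}+\ip{d^{\pi_w}}{\kappa A^\star(1+\kappa A^\star/4)}\\
&\le\tfrac{15}{16}\kappa\ip{d^{\pi_w}}{A^\star},
\end{align*}
where the last step uses $-\frac14\le\kappa A^\star\le0$ and $\kappa\le1$. Now apply \eqref{eq:pd} and $\frac{15}{64}\ge\frac15$.\qed

\subsection{Proof of Lemma~\ref{lem:stat}}

Let $\eta=\sqrt{2\log(5M/\delta)/N}$, so that $e^{-N\eta^2/2}=\delta/(5M)$ and $6K\eta\le\es$.

\paragraph{Sampling error.} Fix $(w,v,u)$. Also fix $\zeta$ in the model-free case, and condition on $\cD_m$ when averaging over $\cD$ in the model-based case. The objective is then an average over $\cD_0$ of terms bounded by $B_v+B_u$, plus an average over $\cD$ of terms bounded by $B_w(1+2B_v+C)$. Here $C=2$ bounds $|g|$ on $[-1,1]$ in the model-based case, and $C=B_\zeta(2B_u+1)$ bounds $|\ell|$ in the model-free case. The two bounds sum to at most $3K$.

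An average of $N$ i.i.d.\ variables in $[-B,B]$ is within $B\eta$ of its mean except with probability $2e^{-N\eta^2/2}$ \citep{hoeffding}. There are at most $2M$ averages. Hence, except with probability $4\delta/5$, every such objective is within $3K\eta$ of its mean. This settles the model-free case, because $\ell$ is affine in its first argument and maximizing over $\zeta$ preserves a uniform error bound.

\paragraph{Model error.} In the model-based case, the mean is \eqref{eq:L} with $g(\hat y)$ in place of $g(y)$, where $\hat y=u-\gamma\hat{\mathbb P}^{\pi_w}u$. Fix $(s,a)$, view $P$ and $\hat P$ as vectors indexed by $s'$, and let $b(s')=1+u(s,a)-\gamma u(s',\pi_w)\in[0,2]$. Then $1+y=\|\sqrt{bP}\|_2^2$, and likewise for $\hat y$. By the triangle inequality,
\begin{equation}\label{eq:hel}
|g(\hat y)-g(y)|=2\,\Big|\big\|\sqrt{b\hat P}\big\|_2-\big\|\sqrt{bP}\big\|_2\Big|\le2\sqrt2\,\big\|\sqrt{\hat P}-\sqrt P\big\|_2 .
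\end{equation}
So the mean is within $3B_wh(\hat P)$ of $L$, where $h(P')^2=\E_{(s,a)\sim\mu}\|\sqrt{P'}-\sqrt P\|_2^2$.

A kernel $P'$ can be selected only if its likelihood is at least that of $P$. Markov's inequality thus gives
\begin{equation}\label{eq:mle}
\Pr(\hat P=P')\le\E\prod_{(s,a,s')\in\cD_m}\sqrt{\frac{P'(s'|s,a)}{P(s'|s,a)}}
=\Big(1-\frac{h(P')^2}2\Big)^N\le e^{-Nh(P')^2/2}.
\end{equation}
Summing over the $P'\in\cP$ with $h(P')>\eta$ shows that $h(\hat P)\le\eta$ except with probability $\delta/5$. The total error is then at most $3K\eta+3B_w\eta\le\es$.\qed

\subsection{Infinite function classes}\label{app:cover}

\citet{coral} allow $|\cdot|$ to denote a covering number. They do not fix a metric or a scale, and they take union bounds as for finite classes. Theorem~\ref{thm:main} holds, with a larger absolute constant, for the sizes of $(1/N)$-nets in the following distances:
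\begin{itemize}
\item the supremum norm on $\cV$ and $\cU$;
\item $\|w-w'\|_\infty+\max_s\|\pi_w(\cdot|s)-\pi_{w'}(\cdot|s)\|_1$ on $\cW$;
\item the supremum norm of the log-ratio on $\cZ$ and $\cP$, with $0/0=1$.
\end{itemize}
Indeed, only the two union bounds in Lemma~\ref{lem:stat} use finiteness. For the first, moving $(w,v,u,\zeta)$ to the nearest net point changes each summand by $O(K/\sqrt N)$, since $|g(y)-g(y')|\le2\sqrt{|y-y'|}$. For the second, the net point $P'$ nearest to $\hat P$ satisfies $h(\hat P)\le h(P')+1/N$, and its likelihood is at least $e^{-1}$ times that of $P$. This costs a factor $\sqrt e$ in \eqref{eq:mle}, which is absorbed by doubling $\eta$.

\end{document}
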